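\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\Tn}{\mathcal{T}_n}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{A Short Proof of Sparsistency for\\ Time-Varying Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependencies among observed variables often drift over time, and a
sequence of Markov random fields is a natural model for them. Kolar et
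al.\ (2010) estimate such a sequence by kernel-smoothed
$\ell_1$-penalized logistic regression, and Kolar and Xing (2009) gave
conditions under which this estimator recovers the graph. We give a
short, self-contained proof of their theorem. One inequality for the
hyperbolic tangent bounds the Taylor remainder of the score by a
quantity that the optimality conditions already control. The proof
therefore needs no preliminary consistency bound, no sample covariance
matrix, and no eigenvalue or incoherence estimate for a random matrix.
The printed statement omits conditions used in its proof and overstates
the rate. We make these corrections and explain them with examples.
\end{abstract}

\section{Introduction}
\label{intro}

Many data sets record the states of a fixed collection of entities over
time: expression levels of genes during development, daily movements of
stocks, or votes in a legislature. A Markov random field summarizes the
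dependencies among the entities by a graph. When the dependencies
change, there is a different graph at each time, and often only one
observation from it. One then has to borrow observations from nearby
times. For binary data, \citet{KSAX} proposed to do so by regressing
each variable on the others, with kernel weights and an $\ell_1$
penalty. \citet{KX} showed that this procedure is \emph{sparsistent}:
if the model is sparse and changes smoothly, it finds the graph at a
given time with probability tending to one.

Their proof consists of six lemmas and two propositions, and follows
the analysis of the static Ising model by \citet{RWL}. It first bounds
the eigenvalues of the sample covariance and sample Fisher information
matrices. It then transfers an incoherence condition from the
population to the sample by perturbing a matrix inverse. Next it
confines the estimator to a small ball, by the method of
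\citet{Rothman}. Only after these steps can it bound the Taylor
remainder in the optimality conditions.

The contribution of this paper is a proof that omits all three steps.
Suppose that moving the parameter by $\Delta$ moves the gradient of the
logistic loss by $y$, and let $\hat Q$ be the Hessian at the starting
point. Then, however large $\Delta$ is,
\begin{equation}\label{eq:key}
  \norm{y-\hat Q\Delta}_\infty\le 2\ip{y}{\Delta}.
\end{equation}
At a penalized optimum the relevant coordinates of $y$ are of the order
of the penalty. The remainder is thus a small multiple of
$\norm{\Delta}_1$, and so is the error made in replacing $\hat Q$ by
the population matrix. Both are absorbed into the linear term. What
remains is a bias calculation and one application of Hoeffding's
inequality.

The statement printed in \citet{KX} is not true word for word. We prove
it with the restrictions on the tuning parameters that its proof uses,
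one of them relaxed, and with the rate that its proof gives. We also
list among the assumptions a weak form of the smoothness of the Fisher
information, which that paper uses without proof. The remarks in
Section~\ref{theory} give the exact comparison.

Related work falls into two groups. The first concerns other models or
estimators. \citet{Zhou} treat smoothly varying Gaussian models,
\citet{LeBars} piecewise constant Ising models, and \citet{Fattahi}
estimators with a discrete penalty. For static models, \citet{Wu} avoid
incoherence by thresholding a constrained logistic regression. These
results do not apply to the support of the estimator studied here.

The second group concerns sign consistency for $\ell_1$-penalized
likelihoods, and our tools come from it. Solving the problem on the
true support and then checking the other coordinates is the primal-dual
witness method of \citet{Wainwright} and \citet{RWL}. \citet{Bach}
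simplified the analysis of logistic regression by using the second
derivative of the loss to bound the third, and proved sign consistency
for fixed designs. Inequality \eqref{eq:key} comes from the same
property, and one side of its scalar version appears in
\citet[Lemma~9]{Faury}. The quantity $\ip{y}{\Delta}$ is the
symmetrized Bregman divergence, which \citet[Lemma~1]{HZ} bound through
the optimality conditions. The general theorems of \citet{Lee} and
\citet{Li} are the most streamlined earlier treatments that we know.
Both prove an $\ell_2$ error bound before treating the remainder. Both
also place their hypotheses on the sample Hessian, so that the transfer
from the population would still be needed here. Our simplification is
to use \eqref{eq:key} in place of both steps.

Sections~\ref{model} and~\ref{estimation} recall the model and the
estimator. Section~\ref{theory} states the theorem and
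Section~\ref{proof} proves it, with the bias calculation in
Appendix~\ref{app:bias}. Section~\ref{examples} and
Appendix~\ref{app:smooth} discuss the hypotheses and are not used in
the proof.

\section{The Model}
\label{model}

Let $V=\{1,\dots,p\}$. For each $t\in[0,1]$ consider the Ising model
\[
  \Pm_t(x)\propto\exp\Big(\sum_{u<v}\theta^t_{uv}x_ux_v\Big),
  \qquad x\in\{-1,1\}^p,
\]
with expectation $\Em_t$. Its graph $G^t=(V,E^t)$ has an edge wherever
$\theta^t_{uv}\neq0$, and $s\ge1$ bounds the degrees of all these
graphs. We observe independent vectors $x^t\sim\Pm_t$, one for each
$t\in\Tn=\{1/n,2/n,\dots,1\}$, and wish to find $G^\tau$ for a given
$\tau\in[0,1]$.

Write $\theta^t_u=(\theta^t_{uv})_{v\ne u}$ and
$X_{\setminus u}=(X_v)_{v\ne u}$. The property of the model that we use
is
\begin{equation}\label{eq:cond}
  \Em_t[X_u\mid X_{\setminus u}]=\tanh\ip{\theta^t_u}{X_{\setminus u}}.
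\end{equation}

\section{Estimation Procedure}
\label{estimation}

A kernel $K$ and a bandwidth $h$ define weights
\[
  w_t=\frac{K((t-\tau)/h)}{\sum_{t'\in\Tn}K((t'-\tau)/h)},
  \qquad t\in\Tn.
\]
Given $\lambda_n>0$, the procedure of \citet{KSAX} computes, for each
node $u$, a minimizer $\hat\theta_u\in\mathbb{R}^{p-1}$ of
$F(\theta)=\ell(\theta)+\lambda_n\norm{\theta}_1$, where
\[
  \ell(\theta)=\sum_{t\in\Tn}w_t\Big[
  \log\big(2\cosh\ip{\theta}{x^t_{\setminus u}}\big)
  -x^t_u\ip{\theta}{x^t_{\setminus u}}\Big].
\]
The loss $\ell$ is convex and nonnegative, so $F$ attains its minimum
on every subspace. The support of $\hat\theta_u$ is the estimated
neighborhood of $u$, and these neighborhoods form the graph
$\hat G^\tau$. We write $\hat G^\tau=G^\tau$ for signed recovery: at
every node $u$, every minimizer satisfies
$\sign(\hat\theta_u)=\sign(\theta^\tau_u)$.

\section{Main theoretical result}
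\label{theory}

We let $p=p_n\to\infty$ and allow $s=s_n$ to grow. Constants, including
implied ones, do not depend on $(n,p,s)$ or on the node. The
assumptions involve the covariance matrix
$\Sigma^t=[\sigma^t_{uv}]=\Em_t[XX^\top]$ and the Fisher information
matrices
\[
  Q^t_u=\Em_t\big[\sech^2\ip{\theta^t_u}{X_{\setminus u}}\,
  X_{\setminus u}X_{\setminus u}^\top\big].
\]
For a given node $u$, put $Q=Q^\tau_u$, let $S$ be the set of neighbors
of $u$ in $G^\tau$, and let $S^c=V\setminus(S\cup\{u\})$. We write
$\norm{\cdot}_{\max}$ for the largest absolute entry of a matrix.
Vectors indexed by the empty set have norm zero. The following
conditions are imposed at every node.

\begin{description}
\item[A1: Dependency condition.] The eigenvalues of $Q_{SS}$ are at
  least $C_{\min}>0$, and those of $\Sigma^\tau$ are at most
  $D_{\max}$.
\item[A2: Incoherence condition.] For some $\alpha\in(0,1]$, each row
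  of $Q_{S^cS}Q_{SS}^{-1}$ has $\ell_1$ norm at most $1-\alpha$.
\item[A3: Smoothness conditions.] (a) The first two derivatives in $t$
  of all $\theta^t_{uv}$ and $\sigma^t_{uv}$ are bounded by $M$ in
  absolute value. (b) Uniformly in $u$ and in $|t-\tau|\le h$, we have
  $\norm{Q^t_u-Q^\tau_u}_{\max}=o(1/s)$.
\item[A4: Kernel.] $K$ is nonnegative, symmetric, bounded, supported in
  $[-1,1]$, and has a positive Riemann integral.
\end{description}

When $h\to0$ and $nh\to\infty$, at least half of the window
$[\tau-h,\tau+h]$ lies in $[0,1]$, so A4 gives $\max_tw_t=O(1/(nh))$.
Define
\[
  \theta_{\min}=\min_{(u,v)\in E^\tau}|\theta^\tau_{uv}|,
  \qquad m_\tau=\sum_{t\in\Tn}w_t(t-\tau).
\]
We always have $|m_\tau|\le h$. If $h<\tau<1-h$ and $K$ has bounded
variation, as the usual kernels do, then $m_\tau=O(1/n)$. Indeed,
$zK(z)$ has integral zero, so its sum over an equally spaced grid is
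bounded by its total variation.

\begin{thm}\label{thm:main}
Fix $\tau\in[0,1]$. Assume A1--A4 and that
\begin{enumerate}
\item $h\asymp n^{-1/3}$,
\item $s^3\log p/n^{2/3}=o(1)$.
\end{enumerate}
There are constants $C,c>0$ with $cC^2\ge4$ such that, for all large
$n$ and every $\lambda_n$ with
\begin{equation}\label{eq:range}
  C\Big(\frac{\sqrt{\log p}}{n^{1/3}}+\sqrt s\,|m_\tau|\Big)
  \le\lambda_n\le
  c\min\Big\{\frac1s,\frac{\theta_{\min}}{\sqrt s}\Big\},
\end{equation}
we have
\begin{equation}\label{eq:rate}
  \Pm[\hat G^\tau\ne G^\tau]
  \le2\exp\big(-c\,n^{2/3}\lambda_n^2+3\log p\big)\le\frac2p\to0.
\end{equation}
\end{thm}

In particular, suppose that $\sqrt s\,|m_\tau|=O(\sqrt{\log p}/n^{1/3})$.
This holds at every $\tau\in(0,1)$ if $K$ has bounded variation, and at
every $\tau\in[0,1]$ if $s=O(\log p)$. Then, with suitable constants,
the graph is recovered under the scaling of \citet{KX},
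\[
  \lambda_n\asymp\frac{\sqrt{\log p}}{n^{1/3}},\qquad
  \theta_{\min}=\Omega\Big(\frac{\sqrt{s\log p}}{n^{1/3}}\Big).
\]

\noindent{\bf Remarks:}
\begin{enumerate}
\item The statement in \citet{KX} bounds $\lambda_n$ only from below
  and $h$ only from above. This cannot suffice: $\lambda_n>1$ always
  returns the empty graph, and a very small $h$ leaves at most one
  observation. Their Proposition~7 and Lemma~8 use
  $h\asymp n^{-1/3}$, both upper bounds in \eqref{eq:range}, and also
  $\lambda_n\gtrsim sh$. Since $\sqrt s\,|m_\tau|\le sh$, our range
  contains theirs up to constants. Example~2 shows that the term in
  $m_\tau$ cannot simply be deleted.
\item The printed failure probability is
  $O(\exp(-Cn^{2/3}/s^3+C'\log p))$. This follows from
  \eqref{eq:rate} when $\lambda_n=\Omega(s^{-3/2})$, and Example~1
  shows that it is false in general. Their Proposition~7 gives an
  exponent of order $n^{2/3}\lambda_n^2$, as in \eqref{eq:rate}.
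\item Only part (a) of A3 is displayed in \citet{KX}. They go on to
  assert that the Fisher information is smooth too, and the proof of
  their Lemma~9 uses the dimension-free bound
  $\norm{Q^t_u-Q^\tau_u}_{\max}=O(h)$. Example~3 shows that (a) gives
  no dimension-free Lipschitz constant, so this bound is in effect a
  hypothesis of their proof. Part (b) is weaker, because $sh\to0$.
  Appendix~\ref{app:smooth} derives (b) from the other assumptions in
  two regimes. We do not know whether it can always be dropped.
\item Integrability of $K$ is implicit in \citet{KX}, where sums are
  replaced by integrals. Their lower bound on the eigenvalues of
  $\Sigma^\tau$ is not needed, and their condition $s=o(n^{1/3})$
  follows from condition~2.
\end{enumerate}

A union bound extends the theorem to the whole sequence of graphs.

\begin{cor}
Suppose that the assumptions of Theorem~\ref{thm:main} hold uniformly
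over $\tau\in\Tn$, and that the penalty at each $\tau$ satisfies
\eqref{eq:range} with $\log(np)$ in place of $\log p$. Then
$\Pm[\forall\tau\in\Tn:\hat G^\tau=G^\tau]\to1$.
\end{cor}

\section{Proof of the main result}
\label{proof}

Lemma~\ref{lem:increment} shows that increments of the sample gradient
inherit A1 and A2 from $Q$. Proposition~\ref{prop:sign} deduces that
the signs are correct on a certain event, and
Proposition~\ref{prop:prob} shows that this event is likely.

Fix a node $u$, and abbreviate $\lambda=\lambda_n$,
$z^t=x^t_{\setminus u}$ and $\phi=\tanh$. Then
\[
  \nabla\ell(\theta)=\sum_tw_t\big[\phi(\ip{\theta}{z^t})-x^t_u\big]z^t.
\]
The data enter the argument through
\[
  W=\nabla\ell(\theta^\tau_u),\qquad
  \hat Q=\sum_tw_t\,\phi'(\ip{\theta^\tau_u}{z^t})\,z^t(z^t)^\top,\qquad
  \delta=\norm{\hat Q-Q}_{\max}.
\]

\begin{lem}\label{lem:increment}
Assume A1 and A2. Let $\Delta$ be supported on $S$, and put
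$y=\nabla\ell(\theta^\tau_u+\Delta)-W$. If
$\delta+2\norm{y_S}_\infty\le\alpha C_{\min}/(4s)$, then
\[
  \norm{y_{S^c}}_\infty\le\Big(1-\frac\alpha2\Big)\norm{y_S}_\infty
  \qquad\text{and}\qquad
  \norm{\Delta}_2\le\frac{2\sqrt s}{C_{\min}}\norm{y_S}_\infty.
\]
\end{lem}

\begin{proof}
Since $|\phi''|=2|\phi|\phi'\le2\phi'$, Taylor's formula gives, for all
real $a$ and $b$,
\[
  |\phi(a+b)-\phi(a)-\phi'(a)b|
  \le2b^2\int_0^1\phi'(a+\xi b)\,d\xi
  =2b\,[\phi(a+b)-\phi(a)].
\]
Take $a=\ip{\theta^\tau_u}{z^t}$ and $b=\ip{\Delta}{z^t}$, and sum with
weights $w_t$. As the entries of $z^t$ are $\pm1$, we obtain
$\norm{y-\hat Q\Delta}_\infty\le2\ip{y}{\Delta}$, which is
\eqref{eq:key}.

Let $r=\norm{Q_{SS}\Delta_S}_\infty$. By A1,
$\norm{\Delta}_2\le\sqrt s\,r/C_{\min}$, and hence
$\norm{\Delta}_1\le sr/C_{\min}$. Therefore
\[
  \norm{y-Q\Delta}_\infty
  \le\big(\delta+2\norm{y_S}_\infty\big)\norm{\Delta}_1
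  \le\alpha r/4.
\]
By A2, $\norm{Q_{S^cS}\Delta_S}_\infty\le(1-\alpha)r$. It follows that
\[
  \norm{y_S}_\infty\ge(1-\alpha/4)r,\qquad
  \norm{y_{S^c}}_\infty\le(1-3\alpha/4)r\le(1-\alpha/2)(1-\alpha/4)r.
\]
This proves the first claim, and $r\le2\norm{y_S}_\infty$ gives the
second.
\end{proof}

Consider the event
\[
  \Omega_u=\Big\{\norm{W}_\infty\le\frac{\alpha\lambda}{4}
  \ \text{ and }\ \delta+3\lambda\le\frac{\alpha C_{\min}}{4s}\Big\}.
\]

\begin{prop}\label{prop:sign}
Assume A1, A2 and $\theta_{\min}\ge3\sqrt s\,\lambda/C_{\min}$. On
$\Omega_u$, every minimizer of $F$ has the same signs as
$\theta^\tau_u$.
\end{prop}

\begin{proof}
Let $\tilde\theta$ be any minimizer of $F$ among the vectors supported
on $S$, and let $g=\nabla\ell(\tilde\theta)$. The optimality conditions
say that $\norm{g_S}_\infty\le\lambda$ and
$\ip{g}{\tilde\theta}=-\lambda\norm{\tilde\theta}_1$. Thus $y=g-W$
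satisfies $\norm{y_S}_\infty\le(1+\alpha/4)\lambda\le5\lambda/4$, and
Lemma~\ref{lem:increment} applies to
$\Delta=\tilde\theta-\theta^\tau_u$. It gives
$\norm{\Delta}_2<\theta_{\min}$, so $\tilde\theta$ has the correct
signs. It also gives
\[
  \norm{g_{S^c}}_\infty
  \le\Big(1-\frac\alpha2\Big)\Big(1+\frac\alpha4\Big)\lambda
  +\frac{\alpha\lambda}4=\Big(1-\frac{\alpha^2}8\Big)\lambda.
\]
By convexity of $\ell$, every $\theta\in\mathbb{R}^{p-1}$ satisfies
\[
  F(\theta)-F(\tilde\theta)\ge\ip{g}{\theta}+\lambda\norm{\theta}_1
  \ge\frac{\alpha^2\lambda}{8}\norm{\theta_{S^c}}_1.
\]
Every global minimizer is therefore supported on $S$, and so is itself
one of the vectors $\tilde\theta$.
\end{proof}

To bound the probability of $\Omega_u$ we need the means of $\hat Q$
and $W$. A dot denotes differentiation in time. The next lemma is a
Taylor expansion, carried out in Appendix~\ref{app:bias}.

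\begin{lem}\label{lem:bias}
Assume A1, A3, A4 and conditions 1 and 2. Uniformly in $u$,
\[
  \norm{\Em\hat Q-Q}_{\max}=o(1/s),\qquad
  \norm{\Em W+m_\tau Q\dot\theta^\tau_u}_\infty=o(h),\qquad
  \norm{Q\dot\theta^\tau_u}_\infty=O(\sqrt s).
\]
\end{lem}

\begin{prop}\label{prop:prob}
Assume the conditions of Theorem~\ref{thm:main}, with $c$ small enough
and $C$ large enough in \eqref{eq:range}. For large $n$,
\[
  \Pm\Big[\bigcap_{u\in V}\Omega_u\Big]\ge1-2p^3\exp(-c\,n^{2/3}\lambda^2).
\]
\end{prop}

\begin{proof}
Over all nodes, $W$ and $\hat Q$ have at most $p^3$ entries. Each has
the form $\sum_tw_tY_t$ with independent $Y_t\in[-2,2]$. By the
inequality of \citet{Hoeffding},
\begin{equation}\label{eq:hoeffding}
  \Pm\Big[\Big|\sum_tw_t(Y_t-\Em Y_t)\Big|>\epsilon\Big]
  \le2\exp\Big(-\frac{\epsilon^2}{8\sum_tw_t^2}\Big),
\end{equation}
and $\sum_tw_t^2\le\max_tw_t=O(n^{-2/3})$. So, with the stated
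probability, all the entries are within $\alpha\lambda/8$ of their
means. Suppose that this happens. Lemma~\ref{lem:bias} and the lower
bound in \eqref{eq:range} give
$\norm{\Em W}_\infty\le\alpha\lambda/8$, whence
$\norm{W}_\infty\le\alpha\lambda/4$. The lemma and the upper bound in
\eqref{eq:range} give
$\delta+3\lambda\le4\lambda+o(1/s)\le\alpha C_{\min}/(4s)$, provided
$c\le\alpha C_{\min}/20$.
\end{proof}

For such $c$, \eqref{eq:range} also implies
$\theta_{\min}\ge3\sqrt s\,\lambda/C_{\min}$. After increasing $C$ so
that $cC^2\ge4$, Propositions~\ref{prop:sign} and~\ref{prop:prob} prove
Theorem~\ref{thm:main}.

\section{Examples}
\label{examples}

The three examples below support the remarks in Section~\ref{theory}.
We use the box kernel and $h=n^{-1/3}$. The letter $A$ denotes an
arbitrary positive constant, and $N$ a standard normal variable.

\medskip
\noindent{\bf Example 1: A single edge.} Let $p=n$ and
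$\vartheta=A\sqrt{\log p}/n^{1/3}$. Consider two models that are
constant in time and have one edge of weight $\vartheta$, namely
$(1,2)$ in the first and $(1,3)$ in the second. Both satisfy A1--A3
with $s=1$. Their Kullback--Leibler divergence is
$\vartheta\tanh\vartheta\le\vartheta^2$. The estimator reads at most
$2nh+1$ observations, so the divergence between the two laws of its
input is $O(\log n)$. The Bretagnolle--Huber inequality
\citep[Lemma~2.6]{Tsybakov} states that
$P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $B$.
Hence, for any $\lambda_n$, the estimator fails under one of the models
with probability at least $n^{-O(1)}$. This rules out the bound
$O(\exp(-Cn^{2/3}/s^3+C'\log p))$.

\medskip
\noindent{\bf Example 2: Two stars at an endpoint.} Let $\tau=0$,
$\lambda=A\sqrt{\log p}/n^{1/3}$ and
\[
  k=\lceil\log n\rceil,\qquad\beta=k^{-1/2},\qquad
  \gamma_t=k^{-1/2}\sin(k^{1/4}t).
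\]
Take two hubs $1,2$ and two sets $L_1,L_2$ of $k$ further nodes each,
and let the exponent of $\Pm_t$ be
\[
  \sum_{a\in L_1}x_a(\beta x_1-\gamma_tx_2)
  +\sum_{b\in L_2}x_b(\gamma_tx_1+\beta x_2).
\]
Thus $p=2k+2$, $s=2k$ and
$\theta_{\min}=\beta\gg\sqrt{s\log p}/n^{1/3}$.

We first check the assumptions. Summing out $L_1\cup L_2$ leaves a
weight that does not depend on $(x_1,x_2)$. So the hubs are independent
and uniform, and the other nodes are independent given the hubs. Each
$\sigma^t_{uv}$ is therefore one of finitely many fixed smooth
functions of $(\beta,\gamma_t)$, and A3(a) follows from
$|\dot\gamma_t|,|\ddot\gamma_t|\le1$. The entries of $Q^t_u$ have
derivatives $O(p^2)$, which gives A3(b).

At time $0$ the model consists of two independent stars. Put
$\rho=\tanh\beta$. On the first star, the variance of
$v_1X_1+\sum_av_aX_a$ is
$(v_1+\rho\sum_av_a)^2+(1-\rho^2)\sum_av_a^2$. This is of order
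$\norm{v}_2^2$ because $k\rho^2\le1$, so the eigenvalues of $\Sigma^0$
are bounded above and below. At a leaf, $Q_{SS}=\sech^2\beta$ and the
row norms in A2 are at most $\rho$. At hub $1$, $Q_{S^cS}=0$. With
$Y=\beta\sum_{a\in L_1}X_a$, exchangeability shows that the eigenvalues
of $Q_{SS}$ are $q=\Em_0[Y^2\sech^2Y]$ and
$(k\,\Em_0[\sech^2Y]-q)/(k-1)$. Both have positive limits, since $Y$
tends in law to $X_1+N$ with $N$ independent of $X_1$. The second star
is identical, so A1 and A2 hold.

Now take $u=1$, so that $S=L_1$. The vector $\dot\theta^0_1$ equals
$k^{-1/4}$ on $L_2$ and vanishes elsewhere. Hence
\[
  (Q\dot\theta^0_1)_S=0,\qquad
  (Q\dot\theta^0_1)_2=k^{3/4}\rho\,\Em_0[\sech^2Y]\asymp k^{1/4}.
\]
Since $m_0\asymp h$, Lemma~\ref{lem:bias} and \eqref{eq:hoeffding} show
that, with probability tending to one, $\delta=o(1/s)$,
$\norm{W_S}_\infty=O(\lambda)$ and $|W_2|\asymp k^{1/4}h\gg\lambda$.
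At any minimizer of $F$ the gradient $g$ of $\ell$ satisfies
$\norm{g}_\infty\le\lambda$, so $y=g-W$ has
$\norm{y_S}_\infty=O(\lambda)$ and $|y_2|\gg\lambda$. By
Lemma~\ref{lem:increment}, the minimizer cannot be supported on $S$.
The estimated neighborhood is thus wrong with probability tending to
one.

\medskip
\noindent{\bf Example 3: An oscillating star.} Give every edge of a
star with $k$ leaves the weight $\gamma_t=k^{-1/2}\sin(k^{1/4}t)$. The
correlations are $\tanh\gamma_t$ and $\tanh^2\gamma_t$, so A3(a) holds
with an absolute constant. At the hub, the diagonal entries of the
Fisher information matrix equal $1$ at $t=0$. At
$t=\frac\pi2k^{-1/4}$ they tend to $\Em[\sech^2(1+N)]<1$ as
$k\to\infty$. Their Lipschitz constant is therefore at least of order
$k^{1/4}$.

\section{Conclusion}

Sparsistency of kernel-smoothed logistic regression follows from
entrywise control of the score and the Hessian at the true parameter.
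Proposition~\ref{prop:sign} is deterministic and holds for any
nonnegative weights, so it applies to other sampling schemes as well.
For example, with $n$ independent observations from one Ising model and
equal weights, we have $\Em W=0$ and $\Em\hat Q=Q$. The same proof,
with $\lambda_n\asymp\sqrt{\log p/n}$ and
$\theta_{\min}\gtrsim\sqrt s\,\lambda_n$, then needs only
$n\gtrsim s^2\log p$, where Theorem~1 of \citet{RWL} asks for
$n\gtrsim s^3\log p$. It remains open whether A3(b) can be removed from
Theorem~\ref{thm:main} in general.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}
\label{app:bias}

Conditions 1 and 2 give $s^{3/2}h\to0$. Only times with
$|t-\tau|\le h$ have positive weight. For such $t$, put
$d=\theta^\tau_u-\theta^t_u$ and $Z=X_{\setminus u}$. The vector $d$
has at most $2s$ nonzero entries, each of size at most $Mh$. Since
$\norm{\Sigma^t-\Sigma^\tau}_{\max}\le Mh$,
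\begin{equation}\label{eq:drift}
  \Em_t\ip{d}{Z}^2\le D_{\max}\norm{d}_2^2+Mh\norm{d}_1^2=O(sh^2).
\end{equation}
As $|\phi''|\le2$, the entries of
$\Em_t[\phi'(\ip{\theta^\tau_u}{Z})ZZ^\top]$ differ from those of
$Q^t_u$ by at most $2\Em_t|\ip{d}{Z}|=O(\sqrt s\,h)=o(1/s)$. Using
A3(b) and averaging over $t$ proves the first claim.

The vector $\dot\theta^\tau_u$ has at most $s$ nonzero entries, because
each of them corresponds to an edge at all times $t\ne\tau$ close
enough to $\tau$. The third claim follows:
\[
  \norm{Q\dot\theta^\tau_u}_\infty
  \le\Em_\tau|\ip{\dot\theta^\tau_u}{Z}|\le M\sqrt{D_{\max}s}.
\]

Finally, by \eqref{eq:cond}, with errors measured in the $\ell_\infty$
norm,
\begin{align*}
  \Em_t\big[\big(\phi(\ip{\theta^\tau_u}{Z})-X_u\big)Z\big]
  &=\Em_t\big[\big(\phi(\ip{\theta^\tau_u}{Z})
     -\phi(\ip{\theta^t_u}{Z})\big)Z\big]\\
  &=Q^t_ud+O(sh^2)\\
  &=Qd+o(h)\\
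  &=-(t-\tau)Q\dot\theta^\tau_u+o(h).
\end{align*}
The second line is Taylor's formula with \eqref{eq:drift}. The third
uses A3(b), $\norm{d}_1=O(sh)$ and $sh\to0$. The fourth uses
$\norm{Q}_{\max}\le1$ and
$\norm{d+(t-\tau)\dot\theta^\tau_u}_1=O(sh^2)$, which holds because
this vector has at most $3s$ nonzero entries, each of size at most
$Mh^2/2$. Averaging over $t$ proves the second claim. \hfill$\Box$

\subsection{Two regimes in which A3(b) is automatic}
\label{app:smooth}

Assume A1, A3(a) and conditions 1 and 2.

First suppose that $s^3p=o(n^{2/3})$. Let
$H=\sum_{u<v}\dot\theta^t_{uv}X_uX_v$, so that
$\frac{d}{dt}\Em_tf=\mathrm{Cov}_t(f,H)$ for every fixed function $f$.
In particular,
$\mathrm{Var}_t(H)=\sum_{u<v}\dot\theta^t_{uv}\dot\sigma^t_{uv}\le M^2ps$.
The entries of $Q^t_u$ therefore have derivatives at most
$M\sqrt{ps}+2Ms$ in absolute value, and A3(b) follows.

Next let $p$ be arbitrary, and suppose that
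$\max_u\norm{\theta^\tau_u}_1\le1-\epsilon$ for a constant
$\epsilon>0$. We use the comparison argument of \citet{Dobrushin}. Run
the Gibbs samplers of $\Pm_\tau$ and $\Pm_t$ together, updating the
same random node with a maximal coupling, and let $(X,X')$ have a
stationary law of this chain. Its marginals are $\Pm_\tau$ and $\Pm_t$.
By stationarity, \eqref{eq:cond} and \eqref{eq:drift}, the
probabilities $\pi_u=\Pm[X_u\ne X'_u]$ satisfy
\[
  \pi_u=\tfrac12\Em\big|\phi(\ip{\theta^\tau_u}{X_{\setminus u}})
  -\phi(\ip{\theta^t_u}{X'_{\setminus u}})\big|
  \le\sum_v|\theta^\tau_{uv}|\pi_v+O(\sqrt s\,h).
\]
Hence $\max_u\pi_u=O(\sqrt s\,h)$, and
\[
  \norm{Q^t_u-Q^\tau_u}_{\max}\le4\max_v\pi_v
  +2\Em\big|\ip{\theta^\tau_u}{X_{\setminus u}}
  -\ip{\theta^t_u}{X'_{\setminus u}}\big|=O(\sqrt s\,h)=o(1/s).
\]

\end{document}
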